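# First-Order Covert Throughput of Finite-Dimensional Quantum Channels With Entangled Codewords, Under a Support Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classical communication over a memoryless finite-dimensional quantum wiretap channel when the eavesdropper's state must stay within relative entropy $\delta$ of its idle state. The legitimate parties share unlimited randomness, and codewords may be entangled across all $n$ channel uses. Suppose that, on the usable inputs, the receiver's output is not constant and stays within the support of its idle output. We prove that the optimal throughput at vanishing error probability is then asymptotic to $L\,\delta^{a/2}n^{1-a/2}$ for a rational $a\in[0,1]$, and we express $L$ through a regularized Holevo information optimized over one input state. For $a=1$ this extends Wang's formula for classical-quantum channels. Exponents $0<a<1$ also occur, and entanglement can raise $L$ by an arbitrarily large factor. Without the support condition, we obtain the leading term when $a\in\{0,1\}$.

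## I. Introduction

In covert communication, a transmitter must deliver a message while an eavesdropper remains unable to tell reliably that anything was sent.

For many classical channels, $n$ uses can carry on the order of $\sqrt n$ covert nats. Bash et al. [2] proved this square-root law for Gaussian noise. Wang et al. [3] and Bloch [4] found the leading constant for discrete memoryless channels.

For classical-quantum channels the constant was determined by Wang [1]; see also Bullock et al. [5], who treat the key length and the exceptional cases. Wang's theorem assumes that the receiver's outputs lie in the support of its idle output. Both [1] and [5] ask what happens on a fully quantum channel, where codewords can be entangled. The constant is known for the thermal-noise bosonic channel [6], and achievable positive rates for general quantum channels are given in [7].

Our main result, Theorem 1, gives the leading term for every finite-dimensional quantum channel that satisfies Wang's support condition. It places no restriction on the codewords, the idle input or the eavesdropper's channel.

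The converse combines the argument of [1] with a recent inequality for the entanglement cost [8]–[10]. The difficulty is to match its constant. The bound is a regularized quantity that tends to zero as $n$ grows, so approaching it within a factor close to one might require entangled blocks longer than the code. Our main technical result, Lemma 3, shows that blocks of bounded length suffice. Its proof borrows the idea of reducing correlations by measuring a few random systems [11], [12].

Section II states the model and the results, Section III proves Theorem 1, and Section IV lists what remains open. Auxiliary proofs are in the Appendix.

## II. Channel Model and Results

All Hilbert spaces are finite-dimensional and logarithms are natural. The input space is $\mathbb A$. The channels to the receiver and to the eavesdropper are $\mathcal N$ and $\mathcal M$, with output spaces $\mathbb Y$ and $\mathbb Z$. An idle transmitter sends $\omega_0$, and we put $\sigma_0=\mathcal N(\omega_0)$ and $\rho_0=\mathcal M(\omega_0)$.

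A code assigns a state on $\mathbb A^{\otimes n}$ to each message and decodes by a measurement on $\mathbb Y^{\otimes n}$. As in [1], the code may be drawn at random, and the eavesdropper does not know the draw. Its state $\rho^n$, averaged over the code and a uniform message, must satisfy
$$D(\rho^n\|\rho_0^{\otimes n})\le\delta \tag{1}$$
for a fixed $\delta>0$. Let $K_n(\delta,\epsilon)$ be the largest number of nats that can be sent under (1) with average error probability at most $\epsilon$. We write $K_n\simeq b_n$ if
$$\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{K_n(\delta,\epsilon)}{b_n}=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac{K_n(\delta,\epsilon)}{b_n}=1 .$$

Constraint (1) confines each input system to the subspace of vectors whose output under $\mathcal M$ is supported in $\mathsf{supp}(\rho_0)$. We replace $\mathbb A$ by this usable subspace, and so may assume $\rho_0>0$. Throughout, we exclude the trivial case in which $\mathcal N$ is constant on the states of $\mathbb A$.

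For $\tau>0$ and Hermitian $X,X'$, define the inner product
$$\langle X,X'\rangle_\tau=\int_0^\infty\mathsf{tr}\left[X(\tau+s)^{-1}X'(\tau+s)^{-1}\right]ds .$$
The function $\eta$ of [1] is $\eta(\rho\|\tau)=\|\rho-\tau\|_\tau^2$. Put
$$v(\omega)=\sqrt{\tfrac12\eta(\mathcal M(\omega)\|\rho_0)},\qquad \mathcal S_t=\{\text{states }\omega: v(\omega)\le t\}.$$
Since $\rho_0>0$, Taylor's theorem gives, uniformly as $v(\omega)\to0$,
$$D(\mathcal M(\omega)\|\rho_0)=(1+o(1))\,v(\omega)^2. \tag{2}$$

Let $k\chi_k(\omega)$ be the largest Holevo information at the output of $\mathcal N^{\otimes k}$ among input ensembles with average $\omega^{\otimes k}$. If $V$ is a Stinespring isometry of $\mathcal N$, then [13], [14]
$$\chi_k(\omega)=H(\mathcal N(\omega))-\tfrac1kE_F\big((V\omega V^\dagger)^{\otimes k}\big),$$
$$\chi_\infty(\omega):=\sup_k\chi_k(\omega)=H(\mathcal N(\omega))-E_C(V\omega V^\dagger).$$
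Here $E_F$ is the entanglement of formation and $E_C$, its regularization, is the entanglement cost. We use two known facts.

- **Convexity and continuity.** Both $E_F$ and $E_C$ are convex and continuous [15], [16]. Hence $\chi_1$ and $\chi_\infty$ are concave, and $\chi_{2^j}\uparrow\chi_\infty$ uniformly by Dini's theorem.
- **The marginal bound** [8]–[10]. If a state $\Omega$ on $n$ copies of a bipartite system has average one-copy marginal $\tau$, then $E_C(\Omega)\ge nE_C(\tau)$.

The entropy of either party is at least $E_C$. These facts therefore imply that a random state $\psi$ on $\mathbb A^{\otimes n}$, whose mean has average one-site marginal $\omega$, satisfies
$$\mathsf E\,H(\mathcal N^{\otimes n}(\psi))\ge n\big[H(\mathcal N(\omega))-\chi_\infty(\omega)\big]. \tag{3}$$

We extend each $\chi_k$, including $k=\infty$, to positive operators by $\chi_k(s\omega)=s\chi_k(\omega)$. The extension of a nonnegative concave function is superadditive, and hence monotone in the operator order. Define the nonnegative, nondecreasing, concave function
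$$C(t)=\max_{\omega\in\mathcal S_t}\chi_\infty(\omega).$$

The following lemma, proved in the Appendix, describes how much weight a covert input can put in each direction.

**Lemma 1.** *There are nonzero, mutually orthogonal projectors $P_0,P_1,\dots$ with sum $I$, rationals $0=a_0<a_1<\dots\le1$, and a constant $c_0$ with the following property. Put $\Delta_t=\sum_jt^{a_j}P_j$. For all small $t>0$, every $\omega\in\mathcal S_t$ satisfies $\omega\le c_0\Delta_t$, and some $\hat\omega_t\in\mathcal S_t$ satisfies $\Delta_t\le c_0\hat\omega_t$.*

Let $r$ be the least index such that $\mathcal N$ is not constant on the states supported on $P_0+\dots+P_r$, and set $a=a_r$.

### A. Positive-Rate Case

**Proposition 1.** *The largest covert rate at vanishing error probability is $C(0)=\max\{\chi_\infty(\omega):\mathcal M(\omega)=\rho_0\}$. It is positive exactly when $a=0$.*

This is a quick consequence of the marginal bound; see Section III-B.

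### B. Square-Root and Other Power-Law Cases

The support condition of [1] now reads
$$\mathsf{supp}(\mathcal N(\omega))\subseteq\mathsf{supp}(\sigma_0)\quad\text{for all states }\omega\text{ on }\mathbb A. \tag{4}$$

**Theorem 1.** *If (4) holds, then the limit*
$$L=\lim_{t\downarrow0}\;t^{-a}\max_{\omega:\,v(\omega)\le t}\chi_\infty(\omega) \tag{5}$$
*exists in $(0,\infty)$, and for every $\delta>0$,*
$$K_n\simeq L\,\delta^{a/2}\,n^{1-a/2}. \tag{6}$$
*When $a=1$, the constant is*
$$L=\sup_{\omega:\,\mathcal M(\omega)\ne\rho_0}\frac{H(\mathcal N(\omega))-E_C(V\omega V^\dagger)}{\sqrt{\frac12\eta(\mathcal M(\omega)\|\rho_0)}}. \tag{7}$$

One may replace $\chi_\infty$ by $\chi_1$ if $\mathcal N$ is entanglement breaking [17] or has a qubit output [18]. For a classical-quantum channel, write the input distribution as the idle symbol mixed with weight $\alpha$ of a distribution $\tilde P$. As $\alpha\downarrow0$, the ratio in (7) increases to the ratio that [1, Theorem 1] assigns to $\tilde P$. Thus (7) contains Wang's formula.

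*Example 1 (an intermediate exponent).* Let $\mathbb A=\mathbb C^3$ and $\omega_0=|0\rangle\langle0|$. Let $\mathcal N(\omega)=(1-\omega_{11})\sigma_0+\omega_{11}\sigma_1$, where $\sigma_0>0$ and $\sigma_1\neq\sigma_0$. The eavesdropper sees four outcomes with probabilities $(1\pm x)/4$ and $(1\pm y)/4$, where $x=\omega_{22}$ and $y=\omega_{11}-\mathrm{Re}\,\omega_{02}$. Its measurement commutes with $|1\rangle\langle1|$, so the two channels can be realized jointly.

Here $v^2=(x^2+y^2)/4$. Since $|\omega_{02}|^2\le\omega_{00}\omega_{22}$, the largest $\omega_{11}$ on $\mathcal S_t$ is $(1+o(1))\sqrt{2t}$, attained by a state commuting with $|1\rangle\langle1|$. Hence
$$K_n\simeq\sqrt2\,D(\sigma_1\|\sigma_0)\,\delta^{1/4}n^{3/4}.$$

*Example 2 (entanglement changes the constant).* Take a nonconstant channel $\Phi$ on $\mathbb A'$ with Holevo information $\chi(\Phi)$. Let $\sigma_0$ be its optimal average output, so that $D(\Phi(\psi)\|\sigma_0)\le\chi(\Phi)$ for all $\psi$ [19]. Let $\mathbb A=\mathbb C|0\rangle\oplus\mathbb A'$ and $\omega_0=|0\rangle\langle0|$. If $\omega'$ is the $\mathbb A'$-block of $\omega$ and $\lambda=\mathsf{tr}\,\omega'$, put
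$$\mathcal N(\omega)=(1-\lambda)\sigma_0+\Phi(\omega'),\qquad\mathcal M(\omega)=(1-\lambda)\,\mathrm{diag}(\tfrac23,\tfrac13)+\lambda\,\mathrm{diag}(0,1).$$
Then (4) holds, $v=\lambda$ and $a=1$. By (7), $L$ is at least the classical capacity of $\Phi$.

By convexity, the output of a separable codeword has relative entropy at most $\chi(\Phi)\sum_i\lambda_i$ from $\sigma_0^{\otimes n}$. For such codewords the converse below bounds the constant by $\chi(\Phi)$. So entangled codewords can be strictly better [20]. The gain can be an arbitrarily large factor, because there are channels with arbitrarily small Holevo information and arbitrarily large capacity [21].

### C. Square-Root-Logarithmic Case

Let $\Pi$ project onto $\mathsf{supp}(\sigma_0)$, and put $q(\omega)=\mathsf{tr}[(I-\Pi)\mathcal N(\omega)]$.

**Proposition 2.** *If (4) fails and $a=1$, then*
$$K_n\simeq\tfrac12q^*\sqrt{n\delta}\,\log n,\qquad q^*=\sup_{\omega:\,v(\omega)>0}\frac{q(\omega)}{v(\omega)}\in(0,\infty),$$
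*and product codewords attain this.*

The proof is in the Appendix. For classical inputs, this regime is studied in [4], [5].

## III. Proof of Theorem 1

We first prove the converse, then reduce achievability to Lemma 3, and finally prove that lemma.

### A. Converse

Take a random code for $K$ nats with error probability at most $\epsilon$ that satisfies (1). Let $\omega$ be its input marginal, averaged over code, message and position. Fano's inequality, the Holevo bound, subadditivity of entropy and (3) give
$$(1-\epsilon)K-\log2\le n\chi_\infty(\omega).$$
As in [1], subadditivity and concavity of entropy give $nD(\mathcal M(\omega)\|\rho_0)\le\delta$. By Pinsker's inequality and (2), $v(\omega)\le(1+o(1))\sqrt{\delta/n}$. Since $C$ is concave and nonnegative,
$$(1-\epsilon)K_n(\delta,\epsilon)\le(1+o(1))\,nC\big(\sqrt{\delta/n}\big)+\log2. \tag{8}$$
This argument does not use (4).

### B. Achievability

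Our codes mix single letters with entangled blocks of a fixed length $k$. Define
$$C_k(t)=\max\{\chi_1(\nu_1)+\chi_k(\nu_2):\ \nu_1,\nu_2\ge0,\ \nu_1+\nu_2\in\mathcal S_t\}.$$
Superadditivity of $\chi_\infty$ gives $C_k\le C$. Lemma 1 and monotonicity give, for small $t$,
$$C_k(t)\ge\chi_1(\hat\omega_t)\ge c_1t^a,\qquad c_1=\chi_1(P_0+\dots+P_r)/c_0>0. \tag{9}$$

**Lemma 2.** *Fix $k$ and $\epsilon,\beta\in(0,1)$.* *For all large $n$, with $t=(1-\beta)\sqrt{\delta/n}$, we have $K_n(\delta,\epsilon)\ge(1-\beta)nC_k(t)$.*

*Proof.* Let $\nu_1,\nu_2$ attain $C_k(t)$, with normalizations $\hat\nu_1,\hat\nu_2$. Using shared randomness, assign each position independently to class $j$ with probability $\mathsf{tr}\,\nu_j$. Group class 2 into blocks of length $k$, and send $\hat\nu_2$ in the fewer than $k$ positions left over. For each message, fill the class 1 positions and the blocks independently from ensembles attaining $\chi_1(\hat\nu_1)$ and $\chi_k(\hat\nu_2)$, respectively. The average input is exactly $(\nu_1+\nu_2)^{\otimes n}$, so (2) yields (1) for large $n$.

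Let $\iota$ be the Holevo information of the codeword ensemble, given the assignment. Up to $O(1)$, it is a sum of $n$ independent bounded nonnegative variables with total mean $nC_k(t)$. By (9), this mean is at least a constant times $\sqrt n$. Hence $\iota/(nC_k(t))\to1$ in probability.

Fix the assignment. Let $\pi$ be the joint state of the codeword label and the output, and let $\pi'$ be the product of its marginals. We use two standard bounds.

- For every test $\Lambda$, a random code with $N$ messages has error probability at most $2\,\mathsf{tr}[\pi(I-\Lambda)]+4N\,\mathsf{tr}[\pi'\Lambda]$ [22].
- Let $\pi,\pi'$ have eigenpairs $(r_i,e_i)$ and $(s_j,f_j)$. Put $p_{ij}=r_i|\langle e_i|f_j\rangle|^2$ and $p'_{ij}=s_j|\langle e_i|f_j\rangle|^2$. For every real $u$, some test has $\mathsf{tr}[\pi(I-\Lambda)]\le\Pr_p[\log(p/p')\le u]$ and $\mathsf{tr}[\pi'\Lambda]\le e^{-u}$ [23].

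Under $p$, the variable $\log(p/p')$ has mean $\iota$ and is a sum of independent terms, one per letter or block. Consider one term, with output ensemble $\{w_x,\sigma_x\}$, average $\bar\sigma$ and Holevo information $\iota'$. Its likelihood ratio $y=p/p'$ satisfies
$$\mathsf E_{p'}[y\log y-y+1]=\iota',\qquad\mathsf E_{p'}[y^2]=\sum_xw_x\mathsf{tr}[\sigma_x^2\bar\sigma^{-1}]\le(\dim\mathbb Y)^k.$$
For an absolute constant $c$ and all $y\ge0$,
$$y\log^2y\le c\sqrt{(y\log y-y+1)(1+y^2)}.$$
By Cauchy–Schwarz, the term has variance $O(\sqrt{\iota'})$. The total variance is therefore $O(\sqrt{n\iota})$, which is $o(\iota^2)$ for typical assignments. Take $u=(1-\beta/2)nC_k(t)$ and $N=\lceil e^{(1-\beta)nC_k(t)}\rceil$. By Chebyshev's inequality, the error probability tends to zero. ∎

**Lemma 3.** *If (4) holds, then $C(t)=O(t^a)$. Moreover, for every $\beta>0$ there is a $k$ such that $C_k(t)\ge(1-\beta)C(t)$ for all small $t>0$.*

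We now deduce the theorem. By Carathéodory's theorem, ensembles of bounded size suffice in $\chi_k$. Hence $C_k(t)/t^a$ is definable in the real field with exponentiation. This structure is o-minimal [24], so a bounded definable function of one variable has one-sided limits [25]. Thus $L_k=\lim_{t\downarrow0}C_k(t)/t^a$ exists. By Lemma 3 and (9),
$$C(t)/t^a\to\sup_kL_k\in(0,\infty).$$
This proves (5), and (6) follows from (8) and Lemma 2. If $a=1$, concavity gives $L=\sup_{t>0}C(t)/t$, which is (7).

For Proposition 1, compactness and continuity give $C(t)\to C(0)$, and $C_k(t)\ge\max_{\mathcal S_0}\chi_k$. So (8) and Lemma 2 show that the optimal rate is $C(0)$. It is positive when $a=0$, by (9). When $a>0$ it is zero, because $\mathcal S_0$ is supported on $P_0$, where $\mathcal N$ is constant.

### C. Proof of Lemma 3

For $a=0$, use (9) and the uniform convergence of $\chi_{2^j}$. Assume from now on that $a>0$. By (4) we may take $\sigma_0>0$. Put
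$$P=\sum_{j<r}P_j,\qquad Q=I-P,\qquad R=\sum_{j>r}P_j,$$
$$\theta=t^a,\qquad\ell=\log(1/t),\qquad\zeta=t^{(a_r-a_{r-1})/20},\qquad\kappa=\zeta^4.$$
Asymptotic notation refers to $t\downarrow0$, and implied constants depend only on the channel and the idle input. An unmarked norm is the Hilbert–Schmidt norm.

Lemma 1 gives $\omega_0\le P$. By the choice of $r$,
$$\mathcal N(PXP)=\mathsf{tr}[PX]\,\sigma_0\quad\text{for all }X. \tag{10}$$
In particular, $\|\mathcal N(X)\|=O(\|QX\|)$ for traceless Hermitian $X$.

For states $\psi$ on $\mathbb A^{\otimes n}$ and $\omega$ on $\mathbb A$, define
$$F(\psi)=D(\mathcal N^{\otimes n}(\psi)\|\sigma_0^{\otimes n}),\qquad\Gamma(\omega)=\chi_\infty(\omega)+D(\mathcal N(\omega)\|\sigma_0).$$
The function $\Gamma$ is a linear function minus $E_C$, so it is concave and continuous. We extend it homogeneously. Inequality (3) becomes
$$\mathsf E\,F(\psi)\le n\Gamma(\omega). \tag{11}$$

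Write $g(x)=x\log(e/x)$, which is increasing and concave on $[0,1]$. For a channel $\Phi$, write $\Phi_s=(1-s)\Phi+s\sigma_0\mathsf{tr}$. The next two lemmas need only (10) and $\sigma_0>0$, and are proved in the Appendix.

**Lemma 4.** *For a constant $c$ and all states $\omega$, we have $\Gamma(\omega)\le c\,\mathsf{tr}[Q\omega]$.*

**Lemma 5.** *Let $\xi$ be a state on $\mathbb A\otimes\mathbb H$, and put $f(\Phi)=D((\Phi\otimes\mathrm{id})(\xi)\|\sigma_0\otimes\xi_{\mathbb H})$. Suppose that the channel $\Phi$ agrees with $\mathcal N$ on the states supported on a projector $P'$. Put $\lambda=\mathsf{tr}[Q\xi_{\mathbb A}]$ and $\lambda'=\mathsf{tr}[(I-P')\xi_{\mathbb A}]$. Then, for $0<s\le1$,*
$$f(\mathcal N)-f(\Phi_s)\le c\left(g(s)g(\lambda)+\log(1/s)\sqrt{g(\lambda)g(\lambda')}\right),$$
*where $c$ depends only on $\sigma_0$.*

When $\mathbb H$ holds all the other outputs, Lemma 5 bounds the loss in $F$ caused by changing the channel at one site. With $s=1$, it shows that discarding a site loses at most $c\,g(\lambda)$.

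Let $\omega$ attain $C(t)$. Lemma 1 gives $\mathsf{tr}[Q\omega]=O(\theta)$, so Lemma 4 proves $C(t)=O(\theta)$. For the second claim, we split $\omega$ into a part to be coded with single letters and a part of trace $O(\theta)$. Dividing the latter by $\theta$ will place it in a compact set.

**Step 1: Splitting one site.** For a state $\psi$ on $\mathbb A$ and $\mu\ge0$, put
$$\lambda=\mathsf{tr}[Q\psi],\qquad W=Q\psi P,\qquad A_\mu=P\psi P+\mu P,\qquad J_\mu=WA_\mu^{-1},$$
with inverses taken on supports. Since $\psi\ge0$, the operator $W$ vanishes on $\ker A_0$, and $\mathsf{tr}[WA_0^{-1}W^\dagger]\le\lambda$.

Summing over all integer powers of two, we have $\sum_\mu\mu(x+\mu)^{-2}\le4/x$ for $x>0$. Hence $\sum_\mu\mu\|J_\mu\|^2\le4\lambda$. The interval
$$\big[(\lambda+\theta)\kappa^{-2},\ (\lambda+\theta)\kappa^{-3}\big]$$
contains at least a constant times $\ell$ powers of two. We can therefore choose one of them, $\mu=\mu(\psi)$, so that $J=J_\mu$ satisfies, for small $t$,
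$$\mu\|J\|^2=O(\lambda/\ell),\qquad\|J\|\le\kappa. \tag{12}$$

Put $\psi'=(P+J)\psi(P+J)^\dagger$ and $S=(Q-J)\psi(Q-J)^\dagger$. Since $J=QJP$ and $(Q-J)\psi P=\mu J$,
$$\psi=\psi'+S+\mu(J+J^\dagger+2JJ^\dagger).$$
Compressing this identity by $Q$ gives $S\le Q\psi Q$ and $1-\lambda\le\mathsf{tr}\,\psi'\le1$. Its last term is at least $-\mu P/2$, because $(P+2J)(P+2J)^\dagger\ge0$. Thus the state $\varphi=\psi'+(1-\mathsf{tr}\,\psi')\omega_0$ satisfies
$$\varphi+S\le\psi+\mu P,\qquad\|\psi-\varphi\|=O(\lambda+\mu\|J\|). \tag{13}$$

Since $J^2=0$, the operator
$$U=(I+J-J^\dagger)(I+J^\dagger J+JJ^\dagger)^{-1/2}$$
is unitary. It satisfies $U=I+O(\|J\|)$ and $QU^\dagger=(I+JJ^\dagger)^{-1/2}(Q-J)$. Consequently
$$QU^\dagger\psi UQ=S+O(\kappa^2\lambda). \tag{14}$$
Define $\mathcal N'(X)=\mathcal N(U^\dagger XU)$ and $\mathcal D=\mathcal N-\mathcal N'$. The map $\mathcal D$ has norm $O(\|J\|)$.

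We also need the potential
$$\Psi(\psi)=\|Q\psi\|^2+\sum_{\mu'}(1+\mu')\,\mathsf{tr}[WA_{\mu'}^{-1}W^\dagger],$$
where $\mu'$ runs over the $O(\ell)$ powers of two in $[\theta,2\kappa^{-3}]$. Every term is at most $\lambda$, so $0\le\Psi(\psi)=O(\ell\lambda)$. We claim that every random state $\psi^+$ with mean $\psi$ satisfies
$$\mathsf E\|\mathcal D(\psi^+-\psi)\|^2\le c\,\mathsf E[\Psi(\psi^+)-\Psi(\psi)], \tag{15}$$
where $\mathcal D$ is built from $\psi$.

To see this, write $\Xi=\psi^+-\psi$. The first term of $\Psi$ increases in mean by $\mathsf E\|Q\Xi\|^2$. For the term with index $\mu'$, put
$$Z=W^+-J_{\mu'}A^+_{\mu'}=(Q-J_{\mu'})\Xi P.$$
Expanding the square shows that this term increases in mean by
$$(1+\mu')\,\mathsf E\,\mathsf{tr}[Z(A_{\mu'}^+)^{-1}Z^\dagger]\ge\mathsf E\|Z\|^2.$$
On the other hand, (10) gives
$$\|\mathcal D(\Xi)\|=O(\|Q\Xi\|+\|QU^\dagger\Xi\|)=O(\|Q\Xi\|+\|(Q-J)\Xi P\|).$$
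Since $\mu$ is one of the indices $\mu'$, (15) follows.

**Step 2: Measuring a few sites.** By the definition of $\chi_\infty$, there are an $n$ and a finite ensemble $\{\psi_X\}$ with average $\omega^{\otimes n}$ such that
$$\mathsf E\,F(\psi_X)\ge n\big(\Gamma(\omega)-\theta/\ell\big).$$
This $n$ is unrelated to the length of the code, and no constant below depends on it.

Fix an informationally complete measurement $\{\Lambda_z\}$ on $\mathbb A$. There are then Hermitian operators $\Theta_z$ with $\xi=\sum_z\mathsf{tr}[\Lambda_z\xi]\Theta_z$ for all $\xi$. In successive rounds, select each unmeasured site independently with probability $\zeta^3$ and apply this measurement to it.

Let $\psi_{i,m}$ be the state of site $i$, itself left untouched, conditioned on $X$ and on the selections and outcomes at all other sites in the first $m$ rounds. As a function of $m$, this is a martingale with mean $\omega$. It is independent of the round in which $i$ is selected. Since $\mathsf E\Psi(\psi_{i,m})=O(\ell\theta)$, telescoping gives an $m\le\zeta^{-2}$ with
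$$\sum_{i=1}^n\mathsf E[\Psi(\psi_{i,m+1})-\Psi(\psi_{i,m})]=O(n\zeta^2\ell\theta). \tag{16}$$

Stop after round $m$. Let $\mathcal I$ be the set of unmeasured sites and $\psi$ their joint conditional state. Its marginals are $\psi_i:=\psi_{i,m}$.

Each site is lost with probability at most $\zeta$, independently of $X$. By Lemma 5 and concavity of $g$, discarding the lost sites lowers the mean of $F$ by $O(n\zeta\ell\theta)$. Replacing $\mathcal N$ by $\mathcal N_\zeta$ at the other sites costs $O(n\zeta\ell^2\theta)$. Conditioning on the outcomes cannot lower the mean, by convexity. Hence
$$n\Gamma(\omega)\le\mathsf E\,D\big(\mathcal N_\zeta^{\otimes\mathcal I}(\psi)\,\big\|\,\sigma_0^{\otimes\mathcal I}\big)+o(n\theta). \tag{17}$$

Apply Step 1 to $\psi_i$ for every $i\le n$, and mark the resulting objects with the index $i$. Put
$$\bar\varphi=\frac1n\sum_i\mathsf E\varphi_i,\qquad\bar S=\frac1n\sum_i\mathsf ES_i.$$
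By Step 1 and $\theta\le\kappa^5$,
$$\bar\varphi+\bar S\le\omega+O(\theta\kappa^{-3})P,\qquad0\le\bar S\le Q\omega Q, \tag{18}$$
$$\|\bar\varphi-\omega\|=O(\theta\kappa^{-2})=o(\sqrt\theta). \tag{19}$$

**Step 3: Splitting the information.** Condition on the record of Step 2. We have
$$\mathcal N_\zeta=(1-\zeta)\mathcal N_i'+\zeta\mathcal B_i,\qquad\mathcal B_i=\sigma_0\mathsf{tr}+\tfrac{1-\zeta}{\zeta}\mathcal D_i.$$
The map $\mathcal B_i$ is a channel with the following implementation. With probability $1-\zeta^2$, it outputs $\sigma_0$. Otherwise it measures $\{\Lambda_z\}$ and outputs $\sigma_0+(1-\zeta)\zeta^{-3}\mathcal D_i(\Theta_z)$. This is a state for small $t$, because $\mathcal D_i(\Theta_z)$ is Hermitian, traceless and $O(\zeta^4)$.

Put $\hat\sigma_i=(1-\zeta)\sigma_0+\zeta\mathcal B_i(\psi_i)=\sigma_0+O(\|J_i\|)$. The relative entropy in (17) equals
$$D\Big(\mathcal N_\zeta^{\otimes\mathcal I}(\psi)\,\Big\|\bigotimes_{i\in\mathcal I}\hat\sigma_i\Big)+\sum_{i\in\mathcal I}\mathsf{tr}\big[\mathcal N_\zeta(\psi_i)(\log\hat\sigma_i-\log\sigma_0)\big]. \tag{20}$$

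Consider the sum in (20). By (12) and (13), replacing $\psi_i$ by $\varphi_i$ changes its $i$th term by
$$O\big((\lambda_i+\mu_i\|J_i\|)\|J_i\|\big)=O(\lambda_i/\ell).$$
After this replacement, the term is at most $D(\mathcal N_\zeta(\varphi_i)\|\sigma_0)\le D(\mathcal N(\varphi_i)\|\sigma_0)$. The mean of the sum is therefore at most
$$n\big[\chi_1(\bar\varphi)+D(\mathcal N(\bar\varphi)\|\sigma_0)\big]+o(n\theta). \tag{21}$$

For the first term of (20), let $T$ contain each site of $\mathcal I$ independently with probability $\zeta$. Apply $\mathcal B_i$ on $T$ and $\mathcal N_i'$ elsewhere. Call the output $\pi$, and its marginal on $T$ $\pi_T$. By joint convexity, the first term of (20) is at most the mean over $T$ of
$$D\Big(\pi_T\,\Big\|\bigotimes_{i\in T}\mathcal B_i(\psi_i)\Big)+D\big(\pi\,\big\|\,\sigma_0^{\otimes(\mathcal I\setminus T)}\otimes\pi_T\big). \tag{22}$$

By the chain rule, the first term of (22) is at most $\sum_{i\in T}I(\mathbb Y_i;\mathbb Y_{T\setminus i})$. The outputs on $T\setminus i$ can be generated from measurements on a random subset that keeps each of these sites with probability $\zeta^2$. Averaged over $T$, given $i\in T$, this subset keeps each site of $\mathcal I\setminus i$ independently with probability $\zeta^3$. This is exactly the law of round $m+1$ in Step 2. By data processing, the overall mean of the first term of (22) is at most
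$$\zeta\sum_{i=1}^n\mathsf E\,D\big(\mathcal B_i(\psi_{i,m+1})\,\big\|\,\mathcal B_i(\psi_{i,m})\big).$$
For small $t$ we have $\mathcal B_i(\psi_{i,m})\ge\sigma_0/2$. Each relative entropy here is thus $O(\zeta^{-2}\|\mathcal D_i(\psi_{i,m+1}-\psi_{i,m})\|^2)$. By (15) and (16), the total is $O(n\zeta\ell\theta)=o(n\theta)$.

For the second term of (22), measure $\{\Lambda_z\}$ on all of $T$. Condition on the outcomes, apply $U_i^\dagger$ at each site of $\mathcal I\setminus T$, and put $\omega_0$ at all the other sites. This defines a random state $\tilde\psi$ on $\mathbb A^{\otimes n}$. By data processing, the mean of the second term is at most $\mathsf EF(\tilde\psi)$. By (14), the average marginal $\tilde\omega$ of $\tilde\psi$ satisfies
$$Q\tilde\omega Q\le\bar S+O(\kappa^2\theta)Q. \tag{23}$$
Together with (18) and Lemma 1, this gives $\mathsf{tr}[Q\tilde\omega]=O(\theta)$ and $\mathsf{tr}[R\tilde\omega]=O(\theta t^\gamma)$ for some fixed $\gamma>0$.

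Let $\mathcal R(\xi)=(I-R)\xi(I-R)+\mathsf{tr}[R\xi]\,\omega_0$. Apply Lemma 5 at each site in turn, with $\Phi=\mathcal N\circ\mathcal R$, $P'=I-R$ and $s=\zeta$. Convexity gives $f(\Phi_s)\le f(\Phi)$. Averaging with the Jensen and Cauchy–Schwarz inequalities, and then using (11), we get
$$\mathsf EF(\tilde\psi)\le\mathsf EF(\mathcal R^{\otimes n}(\tilde\psi))+O\big(n\theta\ell^2(\zeta+t^{\gamma/2})\big)\le n\Gamma(\mathcal R(\tilde\omega))+o(n\theta).$$

Finally, (10) gives $\mathcal N(\omega)=\sigma_0+O(\sqrt\theta)$. So (19) implies $D(\mathcal N(\bar\varphi)\|\sigma_0)=D(\mathcal N(\omega)\|\sigma_0)+o(\theta)$. Substituting (21) and the bounds on (22) into (17), we obtain
$$C(t)\le\chi_1(\bar\varphi)+\Gamma(\mathcal R(\tilde\omega))+o(\theta). \tag{24}$$

**Step 4: Compactness.** For $S\ge0$ supported on $P_r$, define the increasing limit
$$G(S)=\lim_{w\to\infty}\Gamma(S+wP).$$
This is a version of the capacity per unit cost [26]. It is homogeneous and concave, and it is finite by Lemma 4. It is therefore continuous on the operators that are positive definite on $P_r$.

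Fix $\beta\in(0,1)$, and put $S_t=P_r\bar SP_r/\theta+\beta P_r$. The state $\mathcal R(\tilde\omega)$ is supported on $P+P_r$. By (23), its $P_r$-block is strictly below $\theta S_t$ for small $t$. Hence $\mathcal R(\tilde\omega)\le\theta S_t+w'P$ for some finite $w'$, which gives
$$\Gamma(\mathcal R(\tilde\omega))\le\theta\,G(S_t).$$

The operators $S_t$ lie in a fixed compact set $\{\beta P_r\le S\le cP_r\}$. On this set, $\Gamma(S+wP)\to G(S)$ uniformly, by Dini's theorem. Also $\Gamma(S+wP)-\chi_\infty(S+wP)=O(1/w)$ there, by (10). So some $w$, independent of $t$, satisfies
$$G(S_t)\le\chi_\infty(S_t+wP)+\beta.$$

Put $\nu=\bar S+\beta\theta P_r+w\theta P$. By (18) and Lemma 1, $\nu/\theta=S_t+wP+o(1)$, and this stays bounded. On bounded sets, $\chi_\infty$ is uniformly continuous and $\chi_{2^j}\to\chi_\infty$ uniformly. There is thus a $k$, independent of $t$, for which (24) yields
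$$C(t)\le\chi_1(\bar\varphi)+\chi_k(\nu)+3\beta\theta\qquad\text{for all small }t. \tag{25}$$

It remains to restore the constraint. Since $\theta\kappa^{-3}=o(t^{a_{r-1}})$, (18) and Lemma 1 give, for small $t$,
$$\bar\varphi+\nu\le\omega+\beta\Delta_t\le\omega+c_0\beta\hat\omega_t.$$
Define
$$\nu_1=\frac{\omega+c_0\beta\hat\omega_t-\nu}{1+c_0\beta},\qquad\nu_2=\frac{\nu}{1+c_0\beta}.$$
Then $\nu_1\ge\bar\varphi/(1+c_0\beta)$, and $\nu_1+\nu_2\in\mathcal S_t$ by convexity. Monotonicity of $\chi_1$, (25) and (9) give
$$C_k(t)\ge\frac{1-3\beta/c_1}{1+c_0\beta}\,C(t).$$
Since $\beta$ was arbitrary, this proves Lemma 3 and completes the proof of Theorem 1. ∎

## IV. Concluding Remarks

Theorem 1 and Propositions 1 and 2 give the leading term of the covert throughput except in one case: (4) fails and $0<a<1$. There, (8) and Lemma 2 still hold, but we have not shown that they match.

Example 2 shows that $\chi_\infty$ cannot in general be replaced by $\chi_1$. Our compactness argument gives no effective bound on the block length $k$. We have also not addressed the least amount of shared randomness needed, or the exact constant at a fixed positive error probability.

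## Appendix

### A. Proof of Lemma 1

Fractional exponents of this kind are familiar from error bounds for semidefinite programs [27].

For a vector $x$, let $m_x(t)=\max_{\omega\in\mathcal S_t}\langle x|\omega|x\rangle$. This function of $t$ is semialgebraic and bounded. For $x\ne0$ and small $t$, it is at least a positive multiple of $t$, as one sees by mixing $\omega_0$ with the maximally mixed state. A positive semialgebraic function is asymptotic at zero to a multiple of a rational power [25]. So
$$m_x(t)\sim c_xt^{e(x)},\qquad c_x>0,\quad e(x)\in\mathbb Q\cap[0,1].$$

Since $\sqrt{m_x(t)}$ is a norm in $x$, the sets $\mathbb F_s=\{x:e(x)\ge s\}\cup\{0\}$ are nested subspaces. Thus $e$ takes finitely many values $a_0<a_1<\cdots$, and $a_0=0$ because $\omega_0\in\mathcal S_t$. Let $P_j$ project onto $\mathbb F_{a_j}\ominus\mathbb F_{a_{j+1}}$, where the space after the last one is $\{0\}$.

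Consider the norms $N_t(x)=m_{\Delta_t^{-1/2}x}(t)^{1/2}$. They stay bounded on a basis adapted to the $P_j$, so they are uniformly Lipschitz for small $t$. They are semialgebraic in $t$, so they converge as $t\downarrow0$ to a seminorm $N$, uniformly on the unit sphere.

We claim that $N$ is a norm. For $0<s\le1$, the inclusion $\mathcal S_{st}\subseteq\mathcal S_t$ gives $N_{st}(\Delta_s^{1/2}x)\le N_t(x)$. If $N(x)=0$, it follows that $N(\Delta_s^{1/2}x)=0$ for all such $s$. The span of these vectors contains every $P_jx$, so $N(P_jx)=0$. But $N(P_jx)^2=c_{P_jx}>0$ unless $P_jx=0$. Hence $x=0$.

For small $t$, the norms $N_t$ are therefore uniformly equivalent to the Euclidean norm. The upper bound gives $\omega\le c_0\Delta_t$ on $\mathcal S_t$.

Let $\hat\omega_t$ maximize the determinant on $\mathcal S_t$. First-order optimality gives $\mathsf{tr}[\hat\omega_t^{-1}\omega]\le\dim\mathbb A$ for all $\omega\in\mathcal S_t$, and so $\omega\le(\dim\mathbb A)\hat\omega_t$. The lower bound on $N_t$ now gives $\Delta_t\le c_0\hat\omega_t$, after enlarging $c_0$. ∎

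### B. Proof of Lemma 4

Choose an orthonormal basis $e_0=\sigma_0,e_1,\dots,e_m$ of the operators on $\mathbb Y$ for the inner product $\mathsf{tr}[X^\dagger X'\sigma_0^{-1}]$. Write $\mathcal N(X)=\sum_j\mathsf{tr}[O_jX]e_j$. Then $O_0=I$. For $j\ge1$, (10) gives $PO_jP=0$, so $O_j=QO_j+PO_jQ$. Let $c'$ bound the operator norms of the $O_j$.

The inequality $D(\pi\|\tau)\le\log\mathsf{tr}[\pi^2\tau^{-1}]$ gives
$$e^{F(\psi)}\le\sum_{j_1,\dots,j_n}\big|\mathsf{tr}[\psi\,O_{j_1}\otimes\dots\otimes O_{j_n}]\big|^2.$$
For a set $T$ of sites, put $u_T=\mathsf{tr}[\psi\prod_{i\in T}Q_i]$, where $Q_i$ acts on site $i$. Consider a summand whose nonzero indices form the set $T$, and expand each of its factors as $QO_j+PO_jQ$. The resulting term with $Q$ on the left at $T_1$ and on the right at $T_2=T\setminus T_1$ has modulus at most $c'^{|T|}\sqrt{u_{T_1}u_{T_2}}$. So the summand is at most
$$(2c'^2)^{|T|}\sum_{T_1\sqcup T_2=T}u_{T_1}u_{T_2}.$$
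With $b=2mc'^2$, we obtain
$$e^{F(\psi)}\le\Big(\sum_Tb^{|T|}u_T\Big)^2=\big(\mathsf{tr}[\psi(I+bQ)^{\otimes n}]\big)^2.$$
If $\mathsf E\psi=\omega^{\otimes n}$, Jensen's inequality gives $\mathsf EF(\psi)\le2nb\,\mathsf{tr}[Q\omega]$. Since $\Gamma(\omega)$ is the supremum of $\mathsf EF(\psi)/n$ over such ensembles, the lemma follows. ∎

### C. Proof of Lemma 5

Restrict $\mathbb H$ to the support of $\xi_{\mathbb H}$, put $\tau=\sigma_0\otimes\xi_{\mathbb H}$, and suppress identity channels. We use two standard facts; see [28]. First, $\tau'\le b\tau$ implies $\|X\|_\tau^2\le b\|X\|_{\tau'}^2$. Second,
$$D(\pi\|\pi')=\int_0^1(1-u)\,\|\pi-\pi'\|^2_{\pi'+u(\pi-\pi')}\,du.$$

Every $\pi\ge0$ with $\pi_{\mathbb H}\le\xi_{\mathbb H}$ satisfies $\pi\le b\tau$, where $b=\dim\mathbb Y/\lambda_{\min}(\sigma_0)$. Hence
$$\|\pi\|_\tau^2\le b\langle\pi,\tau\rangle_\tau=b\,\mathsf{tr}\,\pi. \tag{26}$$
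For two states of this kind, the two facts give
$$\|\pi-\pi'\|_\tau^2\le2b\,D(\pi\|\pi'). \tag{27}$$
For singular states, (27) follows by mixing both with a vanishing multiple of $\tau$ and using joint convexity.

Let $\xi'$ be the pinching of $\xi$ by $\{P',I-P'\}$. Then $D(\xi\|\xi')=H(\xi')-H(\xi)$ is at most the binary entropy of $\lambda'$, which is at most $g(\lambda')$. By data processing and (27), both $\mathcal N(\xi-\xi')$ and $\Phi(\xi-\xi')$ have squared norm at most $2b\,g(\lambda')$. Also, $\mathcal N(\xi')-\Phi(\xi')$ is a difference of two positive operators of trace $\lambda'$, to which (26) applies.

Put $X=\mathcal N(\xi)-\tau$ and $X'=\Phi(\xi)-\tau$. The triangle inequality gives
$$\|X-X'\|_\tau\le5\sqrt{b\,g(\lambda')}.$$
The same argument, applied to the channel $\sigma_0\mathsf{tr}$ and the projector $P$, gives $\|X\|_\tau\le5\sqrt{b\,g(\lambda)}$.

Consider the convex function $\phi(Z)=D(\tau+Z\|\tau)$. Its derivative at $uX$, $0\le u<1$, in a traceless direction $Z$ is $\int_0^u\langle X,Z\rangle_{\tau+yX}\,dy$. Since $\tau+yX\ge(1-y)\tau$, this has modulus at most $\|X\|_\tau\|Z\|_\tau\log\frac1{1-u}$. Integrating along $X$ gives
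$$\phi(X)-\phi((1-s)X)\le g(s)\|X\|_\tau^2.$$
The tangent inequality at $(1-s)X$ gives
$$\phi((1-s)X)-\phi((1-s)X')\le\log(1/s)\,\|X\|_\tau\|X-X'\|_\tau.$$
Adding these proves the lemma with $c=25b$. ∎

### D. Proof of Proposition 2

Define $P$ and $Q$ as in Section III-C. Identity (10) still holds, and $\mathsf{tr}[Q\omega]=O(t)$ on $\mathcal S_t$. The operator $\Lambda=\mathcal N^\dagger(\Pi)$ satisfies $\Lambda P=P$. It therefore commutes with $Q$, and $q(\omega)\le\mathsf{tr}[Q\omega]$. Mixing with $\omega_0$ scales $q$ and $v$ by the same factor. Hence $q^*<\infty$ and $q\le q^*v$ everywhere. Since (4) fails, $q^*>0$.

For the lower bound, fix $\omega$ with $q=q(\omega)>0$. Send it with probability $\alpha=t/v(\omega)$, and otherwise send $\omega_0$. Measuring $\{\Pi,I-\Pi\}$ at the receiver gives
$$C_1(t)\ge h(\alpha q)-\alpha h(q)=(1+o(1))\frac{q}{v(\omega)}\,t\log\frac1t,$$
where $h$ is the binary entropy.

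For the upper bound, let $\omega\in\mathcal S_t$ and $\mathsf E\psi=\omega^{\otimes n}$. Put $d=\dim\mathbb Y$ and
$$\sigma_t=(1-t)\sigma_0+t\,\frac{I-\Pi}{\mathsf{tr}[I-\Pi]}.$$
The Holevo information of the ensemble is at most $\mathsf ED(\mathcal N^{\otimes n}(\psi)\|\sigma_t^{\otimes n})$.

Measure $\{\Pi,I-\Pi\}$ at every output. Let $T$ be the set of sites with outcome $I-\Pi$, so that $\mathsf E|T|=nq(\omega)$. Let $\pi$ be the conditional state of the other sites. Conditioning on a projective measurement does not increase the mean entropy, and discarding $T$ changes the entropy by at most $|T|\log d$. Since $\sigma_t$ commutes with $\Pi$,
$$\mathsf ED(\mathcal N^{\otimes n}(\psi)\|\sigma_t^{\otimes n})\le\mathsf ED(\pi\|\sigma_0^{\otimes T^c})+n\log\frac1{1-t}+nq(\omega)\log\frac{d^2}t.$$

Write $\Pi\mathcal N(\xi)\Pi=\mathcal N''(\sqrt\Lambda\,\xi\sqrt\Lambda)$, where $\mathcal N''$ is a channel into $\mathsf{supp}(\sigma_0)$, extended arbitrarily on $\ker\Lambda$. This channel satisfies (10). The state $\pi$ is a marginal of $\mathcal N''^{\otimes n}(\psi'')$, where $\psi''$ is the conditional input after the measurement with operators $\sqrt\Lambda$ and $\sqrt{I-\Lambda}$ at each site.

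The mean of $\psi''$ is a tensor power of a state whose weight on $Q$ is still $\mathsf{tr}[Q\omega]$. Lemma 4, applied to $\mathcal N''$, gives $\mathsf ED(\pi\|\sigma_0^{\otimes T^c})=O(nt)$. Hence $C(t)\le q^*t\log(1/t)+O(t)$.

Thus $C(t)$ and $C_1(t)$ are both asymptotic to $q^*t\log(1/t)$. The proposition follows from (8) and from Lemma 2 with $k=1$. ∎
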